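# Size-independent sample complexity: every way of combining hidden units that achieves it can be simulated with small weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartlett showed that a network with small weights generalizes however many hidden units it has. This paper proves a converse. Consider an arbitrary family of rules for combining the outputs of any number of units, each chosen freely from a base class. We show that the family preserves finiteness of the fat-shattering dimension if and only if, over every base class of finite dimension, the functions it produces are uniformly approximated by two-layer networks with bounded weights. Both properties are equivalent to a local condition on the rules, finite block sensitivity at every scale, and both can be tested on a single base class. For threshold units, a size-independent bound in the plane implies one in every dimension. If the bound on the test class is polynomial in the inverse margin, then the rules have weights of polynomial size, although these weights may depend on the input. For rules with input-dependent weights of size $A$, applied to sigmoid units on $\mathbb R^n$, the dimension at scale $\gamma$ is at most $\exp(O((nA/\gamma)\log(A/\gamma)))$, and this is optimal up to the logarithm in the exponent. In particular, bounded polynomials of fixed degree generalize independently of the number of units, even though the sums of their coefficients are unbounded.

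**Index Terms** — neural networks, scale-sensitive dimensions, aggregation rules, block sensitivity, computational learning theory.

## 1 Introduction

Bartlett [7] explained how a network can generalize from fewer examples than it has parameters. He bounded misclassification probability in terms of the fat-shattering dimension, and showed that this dimension stays finite under two operations: linear combination with weights of bounded total magnitude, and composition with a scalar Lipschitz function. The number of units that are combined plays no role.

Later work has sharpened these bounds and extended them to other norms [8, 24, 11, 20, 26], and has shown that certain norms do not suffice [24, 20]. Each of these results examines a particular constraint. They leave open whether small weights are the reason for size-independent generalization, or one reason among many. A classifier might combine its units by a decision tree, by routing each input to one of many experts, or by a polynomial whose large coefficients nearly cancel. Which of all possible combining rules have a sample complexity that does not grow with the number of units?

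We answer this question in the setting of [7, Theorem 17], where each unit is chosen freely from a base class. Nothing is assumed about how a rule is represented or computed. For threshold units, the main result reads as follows. A precise and more general statement appears in Theorem 2.

> Fix any family of bounded real-valued rules, of unrestricted arity. Suppose that applying them to halfplanes in $\mathbb R^2$ gives a class whose fat-shattering dimension is finite at every scale. Then the same holds for halfspaces in every dimension, and for every class of finite VC-dimension. Moreover, for each such class and each $\epsilon>0$ there is an $A$ such that every function produced is within $\epsilon$, at every input, of a two-layer network over the same units with weights bounded by $A$.

So, up to uniform approximation, the two operations in [7] generate every way of combining units that preserves finite dimension.

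The result also enlarges the set of rules known to generalize. The condition on a rule is local: at each input, only boundedly many disjoint groups of units may be able to move the output appreciably. The groups that matter can vary arbitrarily from one input to another. Our second result makes this quantitative.

> Suppose that at each input a rule has weights, of total size $A$, that bound the effect of changing the units' outputs. The weights may depend on the input in any way. Then over any number of sigmoid units on $\mathbb R^n$, with unrestricted parameters, the logarithm of the fat-shattering dimension at scale $\gamma$ is at most of order $nA/\gamma$, ignoring a factor $\log(A/\gamma)$. Some rules attain this order.

### 1.1 Outline of the paper

Section 2 proves the characterization. Section 3 shows that quantitative size-independent bounds force a rule to have small weights on its whole domain. Section 4 gives upper and lower bounds on the fat-shattering dimension in terms of these weights, and applies them to polynomials and to quantum query algorithms. Section 5 discusses the scope of the results, and Section 6 lists open problems.

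## 2 Rules that Preserve Learnability

Let $F$ be a nonempty class of real-valued functions on a set $X$. Points $x_1,\dots,x_m$ are *$\gamma$-shattered* by $F$ if there are $r_1,\dots,r_m\in\mathbb R$ such that each $b\in\{-1,1\}^m$ has an $f\in F$ with $b_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The supremum of such $m$ is $\mathrm{fat}_F(\gamma)$. We call a uniformly bounded class *learnable* if $\mathrm{fat}_F(\gamma)<\infty$ for every $\gamma>0$. This is equivalent to distribution-free uniform convergence [3], and it gives margin bounds at every margin [7].

Throughout, $V$ is either $\{0,1\}$ or $[0,1]$. A *rule* is a function $g:V^N\to[0,1]$, for some $N$. For a family $G$ of rules, whose arities need not be bounded, and a class $F$ of $V$-valued functions, define

$$G(F)=\{x\mapsto g(f_1(x),\dots,f_N(x)) : g\in G,\ f_1,\dots,f_N\in F\}.$$

For vectors, absolute values, maxima and inequalities are taken coordinatewise. A *weight vector* is a $w\in[0,\infty)^N$, and $\|w\|=\sum_jw_j$. We write $t_+=\max(t,0)$, and $C$ denotes a universal constant that may change from line to line.

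Fix a bounded, nonconstant, Lipschitz function $\sigma:\mathbb R\to\mathbb R$. The two-layer networks over $F$ with weights bounded by $A$ are

$$H_A(F)=\Big\{\sum_i\alpha_i\,\sigma\Big(b_i+\sum_jw_{ij}f_j\Big): f_j\in F,\ \sum_i|\alpha_i|\le A,\ |b_i|+\sum_j|w_{ij}|\le A\text{ for all }i\Big\},$$

where the sums are finite but arbitrarily long.

**Definition 1** *The sensitivity $\mathrm{bs}_G(\epsilon)$ is the supremum of the $k$ for which there are $g\in G$ and points $z,z^1,\dots,z^k$ in its domain, not necessarily distinct, with*

$$\sum_{i=1}^k|z^i-z|\le 1\qquad\text{and}\qquad |g(z^i)-g(z)|\ge\epsilon\quad(i=1,\dots,k).$$

*The test class $F_0$ consists of the functions $f:\mathbb N\to V$ that satisfy $\sum_i|f(i)-a|\le1$ for some $a\in V$.*

For $V=\{0,1\}$, the $z^i$ differ from $z$ on disjoint sets of coordinates, so this is Nisan's block sensitivity [25] at scale $\epsilon$. In that case $F_0$ consists of the two constants and the indicators of singletons and of their complements.

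**Theorem 2** *For every family $G$ of rules, the following are equivalent.*

1. *$G(F)$ is learnable for every learnable $V$-valued class $F$.*
2. *$G(F_0)$ is learnable.*
3. *$\mathrm{bs}_G(\epsilon)<\infty$ for every $\epsilon>0$.*
4. *For every learnable $V$-valued class $F$ and every $\epsilon>0$, there is an $A$ such that each function in $G(F)$ is within $\epsilon$, in the supremum norm, of a function in $H_A(F)$.*

*The network in statement 4 can be taken to use the same units $f_1,\dots,f_N$ as the function it approximates.*

**Corollary 3** *Let $V=\{0,1\}$. If $G(F)$ is learnable when $F$ is the class of halfplanes in $\mathbb R^2$, then statements 1–4 hold.*

The plane cannot be replaced by the line. Unions of any number of half-lines have VC-dimension 2, but the rules $\max_jz_j$ have infinite sensitivity.

That statement 4 implies statement 1 is the result of [7]. Related preservation theorems, for continuous functions of a fixed number of classes, appear in [27]. The closest work on general rules is that of Attias and Kontorovich [6], who bound the fat-shattering dimension of $N$-fold aggregations, including those that are Lipschitz in the supremum norm. Their bounds grow at least linearly with $N$. Alon, Gonen, Hazan and Moran [4] study rules other than voting in boosting, with generalization bounds that depend on the number of hypotheses combined. We know of no earlier characterization of the rules for which the dependence on $N$ disappears.

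The substance of Theorem 2 is that statement 3 implies statement 4, and the proof is in two parts. The first (Lemmas 5 and 6) shows that if each input has its own weights, then boundedly many weight vectors describe the rule on all the inputs that the units can produce. The second (Lemmas 7–9) obtains these weights from finite sensitivity.

We start with some known facts. Let

$$R_m(F)=\sup_{x\in X^m}\mathbb E\sup_{f\in F}\frac1m\sum_{i=1}^m\xi_if(x_i),$$

where the $\xi_i$ are independent uniform signs. At a $\gamma$-shattered sequence $x$, the expectation is at least $\gamma$. Let $\mathcal N_\infty(F,\delta,m)$ be the largest $\delta$-covering number of $F$ in the supremum norm on $m$ points. We say that $F$ has *polynomial growth* if for each $\delta>0$ there is a $D$ with $\mathcal N_\infty(F,\delta,m)\le m^D$ for all $m\ge2$.

Finally, let $\mathcal N^*(F,\delta)$ be the least $K$ with the following property: for every finitely supported probability distribution $\mu$ on $F$, the set $X$ can be partitioned into at most $K$ parts so that $\mathbb E_{f\sim\mu}|f(x)-f(x')|\le\delta$ whenever $x$ and $x'$ lie in the same part.

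**Lemma 4** *If $F$ is a learnable $[0,1]$-valued class, then $R_m(F)\to0$, $\mathcal N^*(F,\delta)<\infty$ for every $\delta>0$, and $F$ has polynomial growth.*

**Proof:** The first claim follows from [3]. The dual class $\{f\mapsto f(x):x\in X\}$ is also learnable [16, 2]. A learnable class has $L_1(\mu)$ covering numbers bounded independently of $\mu$ [22], and applying this to the dual class gives the second claim.

The third claim is also known (see [12, 2]). We recall the argument, which is due to Moran and Yehudayoff [23] in the binary case. Let $\delta\le1$. Both $\{|f-f'|:f,f'\in F\}$ and the dual class satisfy distribution-free uniform convergence. So there is a $k$ such that, for either class, expectations under any finitely supported distribution are uniformly within $\delta/8$ of averages over some $k$ points of its support.

Fix $x_1,\dots,x_m$. For each $k$-tuple of these points, and each cell of a grid of mesh $\delta/8$ in $[0,1]^k$, choose a member of $F$ whose values lie in that cell, if there is one. This gives a set $F_1$ of size at most $(9m/\delta)^k$. Given $f\in F$ and a distribution $P$ on the $x_i$, some $f'\in F_1$ has $\mathbb E_P|f-f'|\le\delta/4$. By the minimax theorem, some distribution on $F_1$ has $\mathbb E|f(x_i)-f'(x_i)|\le\delta/4$ for every $i$. Hence some average of $k$ members of $F_1$ is within $3\delta/8$ of $f$ at all the $x_i$. There are at most $(9m/\delta)^{k^2}$ such averages. $\square$

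The next lemma contains the main idea. We wish to compare a point $z$ with reference points $c_1,\dots,c_T$. The differences $c_t-z$ can overlap, so sensitivity says nothing about them directly. We remove from each difference the part that is covered by later ones. What remains is controlled by sensitivity at $z$, and what was removed will be controlled by weights at $c_t$.

**Lemma 5** *Given $z,c_1,\dots,c_T\in V^N$, let $\rho_t=\max_{s>t}|c_s-z|$ for $0\le t<T$, and let $\rho_T=0$. Define the hybrids $u_1,\dots,u_T$ coordinatewise by*

$$u_t=z+\mathrm{sgn}(c_t-z)\,\big(|c_t-z|-\rho_t\big)_+ .$$

*Then $u_t\in V^N$, $|u_t-c_t|\le\rho_t$, and $\sum_{t=1}^T|u_t-z|\le1$.*

**Proof:** Each coordinate of $u_t$ is obtained by moving from $c_t$ towards $z$ by $\rho_t$, stopping at $z$. This gives the first two claims. Also $|u_t-z|=\rho_{t-1}-\rho_t$, so the sum is $\rho_0\le1$. $\square$

Call a function $z\mapsto a+v\cdot|z-c|$ an *$A$-cone* if $a\in[0,1]$, $c\in V^N$, and $v$ is a weight vector with $\|v\|\le A$.

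**Lemma 6** *Let $g:V^N\to[0,1]$, let $S\subseteq V^N$ be nonempty, and let $T\ge1$ be an integer. Suppose that*

*(a) $\frac1T\sum_{t=1}^T|g(u_t)-g(z)|\le\alpha$ whenever $z,u_1,\dots,u_T\in V^N$ satisfy $\sum_t|u_t-z|\le1$;*

*(b) each $c\in S$ has a weight vector $w(c)$, with $\|w(c)\|\le A$, such that $|g(u)-g(c)|\le\beta+w(c)\cdot|u-c|$ for every hybrid $u$ formed from $T+1$ points of $S$;*

*(c) for each weight vector $w$ with $\|w\|\le A$, the set $S$ has a partition into at most $K$ parts, within each of which $w\cdot|z-z'|\le\eta$.*

*Then on $S$ the function $g$ is within $\alpha+\beta+(T+2)\eta$ of the minimum of at most $K^{T-1}$ $A$-cones.*

**Proof:** We build a tree with $T$ levels. Each node is a nonempty subset of $S$ with an arbitrarily chosen element, its center. The root is $S$. The children of a node with center $c$ are its nonempty intersections with the parts that (c) provides for $w(c)$. There are at most $K^{T-1}$ leaves, and they partition $S$.

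Fix a leaf $\lambda$, and let $c_1,\dots,c_T$ be the centers on the path from the root to $\lambda$. If $t<s\le T$, then $c_s$ and $c_T$ lie in the same child of the node at level $t$, so

$$w(c_t)\cdot|c_s-c_T|\le\eta. \tag{1}$$

Define

$$a_\lambda=\frac1T\sum_{t=1}^Tg(c_t),\qquad v_\lambda=\frac1T\sum_{t=1}^{T-1}w(c_t),\qquad c_\lambda=c_T.$$

Let $z$ be any point of $S$, not necessarily in $\lambda$, and form the hybrids of $z,c_1,\dots,c_T$. For $t<T$ we have $\rho_t\le|z-c_T|+\sum_{s>t}|c_s-c_T|$. So (b), Lemma 5 and (1) give

$$|g(u_t)-g(c_t)|\le\beta+w(c_t)\cdot|z-c_T|+T\eta.$$

For $t=T$ we have $u_T=c_T$. Averaging over $t$ and using (a) gives

$$|g(z)-a_\lambda|\le\alpha+\beta+T\eta+v_\lambda\cdot|z-c_\lambda|. \tag{2}$$

Thus every cone $a_\lambda+v_\lambda\cdot|z-c_\lambda|$ is at least $g(z)-(\alpha+\beta+T\eta)$. For the leaf that contains $z$ we have $v_\lambda\cdot|z-c_\lambda|\le\eta$, so its cone is at most $g(z)+\alpha+\beta+(T+2)\eta$. $\square$

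We turn to the existence of weights. Let $b_r(\epsilon)$ be defined like $\mathrm{bs}_G(\epsilon)$, with the first condition replaced by the following: for each coordinate $j$, at most $r$ indices $i$ have $z^i_j\ne z_j$. Clearly $b_1(\epsilon)\le\mathrm{bs}_G(\epsilon)$.

**Lemma 7** *Suppose that $G$ has finite sensitivity at every scale. For $r\ge2$ and $q=b_1(\epsilon/2)+1$,*

$$b_r(\epsilon)\le q^2\Big(b_{r-1}\Big(\frac{\epsilon}{2q}\Big)+1\Big).$$

*In particular, $b_r(\epsilon)$ is finite for all $r$ and $\epsilon$.*

**Proof:** Suppose that $g,z,z^1,\dots,z^k$ satisfy the conditions that define $b_r(\epsilon)$, with $k$ larger than the right hand side. Let $B_i=\{j:z^i_j\neq z_j\}$. Choose $i_1,\dots,i_q$ independently and uniformly from $\{1,\dots,k\}$. For each $a\le q$, construct a point $v^a$ as follows. Start at $z^{i_a}$, and for each $a'\ne a$ in turn, reset the coordinates in $B_{i_a}\cap B_{i_{a'}}$ to their values in $z$. Call a step *bad* if it changes $g$ by at least $\epsilon/(2q)$.

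Consider the step for $(a,a')$, and condition on all the indices except $i_{a'}$. This fixes the current point. Each coordinate lies in at most $r-1$ of the sets $B_{i_a}\cap B_i$ with $i\ne i_a$. So at most $b_{r-1}(\epsilon/(2q))$ values of $i_{a'}$ other than $i_a$ make the step bad. The step is therefore bad with probability less than $1/q^2$.

There are fewer than $q^2$ steps, so some outcome has no bad step. In that outcome, $|g(v^a)-g(z)|\ge\epsilon/2$ for every $a$. But $v^a$ differs from $z$ only on $B_{i_a}\setminus\bigcup_{a'\ne a}B_{i_{a'}}$, and these $q$ sets are disjoint. This contradicts the choice of $q$. $\square$

**Lemma 8** *Let $Q\subseteq[0,1]^N$ and $p>0$. Either some convex combination of points of $Q$ has every coordinate less than $p$, or some weight vector $w$ with $\|w\|=1/p$ has $w\cdot q\ge1$ for all $q\in Q$.*

**Proof:** We may assume that $Q$ is nonempty. If the first alternative fails, the convex hull of $Q$ is disjoint from the open convex set $(-\infty,p)^N$. A separating functional has nonnegative coefficients, and normalizing it gives $w$. $\square$

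We also need the observation that finite sensitivity implies equicontinuity. For every $g\in G$,

$$\max_j|u_j-u'_j|\le\frac1{\mathrm{bs}_G(\epsilon)+1}\quad\Longrightarrow\quad|g(u)-g(u')|<\epsilon. \tag{3}$$

Otherwise we could take $z=u$ and $\mathrm{bs}_G(\epsilon)+1$ copies of $u'$ in Definition 1.

The next lemma combines duality with polynomial growth, in the manner of Matoušek's $(p,q)$-theorem for VC-classes [21].

**Lemma 9** *Suppose that $G$ has finite sensitivity at every scale, that $E$ is a class of $V$-valued functions on a set $Y$ with polynomial growth, and that $\epsilon>0$. Then there is an $A$ with the following property. For each $g\in G$ of arity $N$, each $e=(e_1,\dots,e_N)\in E^N$ and each $z\in V^N$, some weight vector $w$ with $\|w\|\le A$ satisfies*

$$|g(e(y))-g(z)|\le\epsilon+w\cdot|e(y)-z|\qquad\text{for all }y\in Y.$$

**Proof:** Let $\delta=1/(\mathrm{bs}_G(\epsilon/2)+1)$. The class $\Phi=\{|e'-a|:e'\in E,\ a\in[0,1]\}$ has polynomial growth, so there is an integer $D$ with $\mathcal N_\infty(\Phi,\delta/4,m)\le m^D$ for $m\ge2$. Set

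$$r=2D+2,\qquad k=b_r(\epsilon/2)+2,\qquad p=\frac{\delta}{8k^2},\qquad A=\frac1p.$$

These depend only on $G$, $E$ and $\epsilon$.

Let $\phi_j=|e_j-z_j|$ and $Y'=\{y:|g(e(y))-g(z)|>\epsilon\}$. Since $g$ takes values in $[0,1]$, Lemma 8 gives the required $w$ unless there is a finitely supported distribution $\nu$ on $Y'$ with $\mathbb E_\nu\phi_j<p$ for all $j$. Suppose that there is one, and draw $y_1,\dots,y_{k^2}$ independently from it.

Let $\mathcal B$ be the event that some $j$ has $\phi_j(y_i)>\delta$ for at least $r$ indices $i\le k$. Let $\mathcal B'$ be the event that some $j$ has this property and also has $\phi_j(y_i)\le\delta/4$ for all $i>k$. For a fixed $j$, Markov's inequality shows that the last condition fails with probability at most $4pk^2/\delta=1/2$. Hence $\Pr(\mathcal B)\le2\Pr(\mathcal B')$.

To bound $\Pr(\mathcal B')$, fix the $k^2$ points, take a $\delta/4$-cover of $\Phi$ on them, and order the points at random. If $\mathcal B'$ occurs, then for some $\psi$ in the cover, the set of points where $\psi>\delta/2$ has at least $r$ elements and lies in the first $k$ positions. For each $\psi$ this has probability at most $k^{-r}$. So

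$$\Pr(\mathcal B)\le2k^{2D-r}=2/k^2<1.$$

Choose $y_1,\dots,y_k$ for which $\mathcal B$ does not occur. Obtain $z^i$ from $e(y_i)$ by resetting to $z_j$ each coordinate $j$ with $\phi_j(y_i)\le\delta$. By (3), $|g(z^i)-g(z)|>\epsilon/2$. In each coordinate, fewer than $r$ of the $z^i$ differ from $z$. This contradicts $k>b_r(\epsilon/2)$. $\square$

**Proof:** (of Theorem 2 and Corollary 3)

*1 implies 2.* On $m$ distinct points, the Rademacher average of $F_0$ is at most $1/\sqrt m+1/m$. Shattered points are distinct, so $F_0$ is learnable.

*2 implies 3.* Take $g,z,z^1,\dots,z^k$ as in Definition 1. For $I\subseteq\{1,\dots,k\}$, let $f_j(i)=z^i_j$ if $i\in I$, and $f_j(i)=z_j$ otherwise. Then $f_j\in F_0$, and the combined function takes the value $g(z^i)$ at $i\in I$ and the value $g(z)$ elsewhere. Hence

$$\mathrm{bs}_G(\epsilon)\le\mathrm{fat}_{G(F_0)}(\epsilon/2). \tag{4}$$

When $V=\{0,1\}$, halfplanes realize every member of $F_0$ on $k$ points of a circle. So (4) also holds with halfplanes in place of $F_0$, and the corollary follows from the theorem.

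*3 implies 4.* Fix $F$ and $0<\epsilon<1$, and let $T=\lceil(\mathrm{bs}_G(\epsilon)+1)/\epsilon\rceil$. Let $g\in G$ and $f_1,\dots,f_N\in F$, and put $S=\{(f_1(x),\dots,f_N(x)):x\in X\}$. We check the conditions of Lemma 6, with parameters that depend only on $G$, $F$ and $\epsilon$.

Condition (a) holds with $\alpha=2\epsilon$, because at most $\mathrm{bs}_G(\epsilon)$ of the $T$ terms are at least $\epsilon$.

For condition (b), define

$$\Psi(a_0,\dots,a_T)=a_0+\mathrm{sgn}(a_1-a_0)\Big(|a_1-a_0|-\max_{s\ge2}|a_s-a_0|\Big)_+ ,$$

and let $E$ be the class of functions $(x_0,\dots,x_T)\mapsto\Psi(f(x_0),\dots,f(x_T))$ on $Y=X^{T+1}$, for $f\in F$. The map $\Psi$ is $5$-Lipschitz in the supremum norm, so

$$\mathcal N_\infty(E,5\delta,m)\le\mathcal N_\infty(F,\delta,(T+1)m).$$

By Lemma 4, $E$ has polynomial growth. Let $e_j\in E$ correspond to $f_j$. Since $u_t=\Psi(z,c_t,\dots,c_T,z,\dots,z)$ coordinatewise, each hybrid of points of $S$ equals $e(y)$ for some $y\in Y$. Lemma 9 now gives (b), with $\beta=\epsilon$ and some bound $A_0$ on the weights.

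Condition (c) holds with $\eta=\epsilon/(T+2)$ and $K=\mathcal N^*(F,\eta/A_0)$, which is finite by Lemma 4. So on $S$ the rule $g$ is within $4\epsilon$ of a minimum of $M=K^{T-1}$ $A_0$-cones (repeating cones if necessary).

It remains to convert this minimum into a network. Call the sum of the magnitudes of the coefficients of a polynomial its *length*. Length is subadditive and submultiplicative. Replace $|\cdot|$ by a fixed polynomial that is within $\epsilon/A_0$ of it on $[-1,1]$. Each cone then changes by at most $\epsilon$, and becomes a polynomial whose degree and length are bounded in terms of $A_0$ and $\epsilon$. Next replace the minimum by a fixed polynomial that is within $\epsilon$ of it on $[-1,A_0+2]^M$. The result is within $6\epsilon$ of $g$ on $S$. It has degree at most $k$ and length at most $B$, where $k$ and $B$ depend only on $A_0$, $M$ and $\epsilon$.

Since $\sigma$ is continuous, bounded and nonconstant, two-layer networks are dense in the continuous functions on a compact subset of Euclidean space [14]. For each $l\le k$, fix a network that is within $\epsilon/B$ of the product $t_1\cdots t_l$ on $[0,1]^l$. Substitute these networks for the monomials. This gives a member of $H_A(F)$ that is within $7\epsilon$ of $g(f_1,\dots,f_N)$, where $A$ depends only on $k$, $B$, $\epsilon$ and $\sigma$.

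*4 implies 1.* By [7, Theorem 17 and Proposition 25], bounded-weight linear combinations and Lipschitz compositions preserve learnability. Applying this to $F\cup\{1\}$ shows that $H_A(F)$ is learnable. Taking $\epsilon=\gamma/2$ in statement 4 gives $\mathrm{fat}_{G(F)}(\gamma)\le\mathrm{fat}_{H_A(F)}(\gamma/2)<\infty$. $\square$

## 3 The Weights of a Rule

The weights in Theorem 2 depend on the base class, and the bounds that its proof gives are very large. This section shows that when the sample complexity is polynomial, the rule itself has small weights, whatever the base class.

**Definition 10** *A family $G$ has weight at most $A$ with tolerance $\beta$ if, for every $g\in G$ and every $z$ in its domain, there is a weight vector $w(z)$ with $\|w(z)\|\le A$ such that*

$$|g(u)-g(z)|\le\beta+w(z)\cdot|u-z|\qquad\text{for all }u\in V^N.$$

*If no tolerance is mentioned, it is zero.*

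In query complexity, $w(z)$ is called a fractional certificate [17, 19]. A network of depth $\ell$ as in [7], with weight bound $A$ and Lipschitz constant $L$, where $AL\ge1$, has weight at most $(AL)^\ell$, and its weight vector does not depend on $z$. A decision tree of depth $A$ has weight at most $A$, with $w(z)$ the indicator of the path that $z$ follows.

Summing the inequality in Definition 10 over the points in Definition 1 gives $\mathrm{bs}_G(2\beta)\le A/\beta$ for $\beta>0$. The next theorem is a converse.

**Theorem 11** *Suppose that $K,s\ge1$, and that $\mathrm{bs}_G(\epsilon)+1\le(K/\epsilon)^s$ for all $0<\epsilon\le1$. Then for each $0<\beta\le1$, the family $G$ has weight at most $(24K/\beta)^{21s^2}$ with tolerance $\beta$.*

By (4), the hypothesis holds whenever $\mathrm{fat}_{G(F_0)}(\gamma)$ is bounded by a polynomial in $1/\gamma$.

The theorem is a nonlinear relative of the theorem of Kalton and Roberts [15] that a uniformly exhaustive submeasure is equivalent to a measure. Their proof uses subadditivity, which a general rule lacks. Lovett and Zhang [19] relate block sensitivity to fractional certificates for bounded functions, with factors that are polylogarithmic in $N$. For our purpose it is essential to have no dependence on $N$.

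**Proof:** Lemma 7 gives $b_2(\epsilon)\le(2K/\epsilon)^a$ for all $\epsilon>0$, where $a=s^2+3s$. Fix $g\in G$, of arity $N$. Let $\omega(p)$ be the supremum of $\mathbb E|g(Z)-g(z)|$ over all $z\in V^N$ and all finitely supported random points $Z\in V^N$ with $\Pr(Z_j\ne z_j)\le p$ for every $j$. Then $\omega$ is nondecreasing, and $\omega(p)\le Np$.

Given such $z$ and $Z$, take independent copies $Z^1,\dots,Z^k$. Wherever three or more of the copies differ from $z$ in some coordinate, reset that coordinate in all of them to its value in $z$. Call the resulting points $\tilde Z^i$. Conditionally on $Z^i$, a given coordinate of $Z^i$ changes only if two of the other copies differ from $z$ there, and this has probability at most $k^2p^2$. So

$$\mathbb E|g(\tilde Z^i)-g(Z^i)|\le\omega(k^2p^2).$$

In each coordinate, at most two of the $\tilde Z^i$ differ from $z$. So for every $\epsilon>0$, the average of $|g(\tilde Z^i)-g(z)|$ over $i$ is at most $\epsilon+b_2(\epsilon)/k$. It follows that

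$$\omega(p)\le\omega(k^2p^2)+\epsilon+b_2(\epsilon)/k.$$

For $0<p\le1$, take $k=\lfloor p^{-1/4}\rfloor$ and $\epsilon=2Kk^{-1/(a+1)}$. With $\theta=1/(4a+4)$, we obtain

$$\omega(p)\le\omega(p^{3/2})+6Kp^\theta .$$

Now let $p^\theta=\beta/(24K)$, and iterate this inequality. Since $p^\theta\le1/4$, each added term is at most half the previous one. The remaining term tends to zero because $\omega(p')\le Np'$. Hence $\omega(p)\le12Kp^\theta=\beta/2$.

Let $\delta=1/(\mathrm{bs}_G(\beta/2)+1)$, and fix $z$. Suppose that a finitely supported random point $Z$ always has $|g(Z)-g(z)|>\beta$, and that $\mathbb E|Z_j-z_j|<p\delta$ for all $j$. Reset to $z_j$ each coordinate with $|Z_j-z_j|\le\delta$, to obtain $Z'$. By Markov's inequality, $\Pr(Z'_j\ne z_j)\le p$. By (3), $|g(Z')-g(z)|>\beta/2$ always. This contradicts $\omega(p)\le\beta/2$. So Lemma 8 provides $w(z)$, with

$$\|w(z)\|=\frac1{p\delta}\le\Big(\frac{24K}{\beta}\Big)^{4a+4+s}\le\Big(\frac{24K}\beta\Big)^{21s^2}.\qquad\square$$

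Weighted votes have a further property: their sample complexity is linear in the VC-dimension of the base class (see [8]). This property forces the weights to be independent of the input.

**Proposition 12** *Let $g:\{0,1\}^N\to[0,1]$. Suppose that $\mathrm{fat}_{\{g\}(F)}(\gamma)\le K\,(\mathrm{VCdim}(F)+1)$ for every finite class $F$ of binary functions. Then there is a single weight vector $w$, with $\|w\|\le K$, such that*

$$|g(z)-g(z')|\le2\gamma+w\cdot|z-z'|\qquad\text{for all }z,z'.$$

**Proof:** Apply Lemma 8 to $Q=\{|z-z'|:|g(z)-g(z')|\ge2\gamma\}$, with $p=1/K$. The second alternative is the claim. In the first, we may take the convex combination to be rational. Then there is a $p'<1/K$ such that, for arbitrarily large $m$, there are $m$ pairs $(z^{i,0},z^{i,1})$ with $|g(z^{i,0})-g(z^{i,1})|\ge2\gamma$, at most $p'm$ of which differ in any one coordinate.

Let $F$ consist of the functions $i\mapsto z^{i,y_i}_j$ on $\{1,\dots,m\}$, for $j\le N$ and $y\in\{0,1\}^m$. Then $|F|\le N2^{p'm}$, and $\{g\}(F)$ $\gamma$-shatters all $m$ points. So $m\le K(\log_2N+p'm+1)$, which is false for large $m$. $\square$

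## 4 Bounds on $\mathrm{fat}_{G(F)}$

When the weight of a family is known, Lemma 6 gives explicit bounds.

**Theorem 13** *Suppose that $G$ has weight at most $A$ with tolerance $\beta$, that $F$ is a learnable $V$-valued class, and that $0<\epsilon\le A$. Then for all $m$,*

$$R_m(G(F))\le\epsilon+2\beta+\mathcal N^*\Big(F,\frac{\epsilon^2}{10A^2}\Big)^{2A/\epsilon}(A+1)\Big(R_m(F)+\frac2{\sqrt m}\Big).$$

**Proof:** Apply Lemma 6 to the set $S$ of output vectors of the units, with

$$T=\lceil2A/\epsilon\rceil,\qquad\eta=\frac{\epsilon^2}{10A},\qquad K=\mathcal N^*(F,\eta/A). \tag{5}$$

Condition (a) holds with $\alpha=\beta+A/T\le\beta+\epsilon/2$, and conditions (b) and (c) hold by definition. Since $T+2\le5A/\epsilon$, each member of $G(F)$ is uniformly within $\epsilon+2\beta$ of a minimum of at most $K^{2A/\epsilon}$ functions of the form

$$x\mapsto a+\sum_jv_j|f_j(x)-c_j|,\qquad a,c_j\in[0,1],\quad \|v\|\le A.$$

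We have $R_m(F\cup\{0\})\le R_m(F)+1/\sqrt m$, and the constants in $[0,1]$ have complexity at most $1/\sqrt m$. By the contraction inequality [18] and invariance under convex hulls, the displayed class has complexity at most $(A+1)(R_m(F)+2/\sqrt m)$. Finally, the identity $\min(s,t)=(s+t-|s-t|)/2$ and the contraction inequality show that the complexity of a minimum of classes is at most the sum of their complexities. $\square$

### 4.1 Sigmoid and threshold units

Let $\tau:\mathbb R\to V$ be nondecreasing, and define

$$F_n=\{x\mapsto\tau(\theta\cdot x+\theta_0):\theta\in\mathbb R^n,\ \theta_0\in\mathbb R\}.$$

As in [7, Theorem 28, part 1], neither the inputs nor the parameters of these units are bounded.

**Theorem 14** *Let $n\ge1$, $A\ge1$ and $0<\gamma\le1/2$.*

1. *If $G$ has weight at most $A$ with tolerance $\gamma/8$, then*
$$\mathrm{fat}_{G(F_n)}(\gamma)\le\exp\Big(C\,\frac{nA}{\gamma}\log\frac A\gamma\Big).$$
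2. *If $\tau$ is the indicator of $[0,\infty)$ and $A/\gamma\ge34$, then some single rule $g$ of weight at most $A$ has*
$$\mathrm{fat}_{\{g\}(F_n)}(\gamma)\ge\exp\Big(\frac{nA}{C\gamma}\Big).$$

**Proof:** Both $F_n$ and its dual class have pseudodimension at most $n+1$. Haussler's theorem [13] states that a $[0,1]$-valued class of pseudodimension $d$ has $L_1$ packing numbers at most $e(d+1)(2e/\delta)^d$ at scale $\delta$. For the dual class, this gives $\mathcal N^*(F_n,\delta)\le(C/\delta)^{n+1}$ for $\delta\le1$. For $F_n$, together with Dudley's entropy integral, it gives $R_m(F_n)\le C\sqrt{n/m}$.

If $m$ points are $\gamma$-shattered, then Theorem 13 with $\epsilon=\gamma/4$ and $\beta=\gamma/8$ shows that

$$\frac\gamma2\le\Big(\frac{CA}\gamma\Big)^{16(n+1)A/\gamma}\,CA\sqrt{\frac nm}.$$

Solving for $m$ proves part 1.

For part 2, choose greedily a set $\Gamma\subseteq\{0,1\}^n$ whose pairwise Hamming distances exceed $n/4$. By Hoeffding's inequality we can have $|\Gamma|\ge e^{n/8}$. For $t\in V^n$ and $c\in\Gamma$, let

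$$\psi(t,c)=\big(1-8\|t-c\|_1/n\big)_+ .$$

For each $t$, at most one $c$ has $\psi(t,c)\ne0$.

Let $T=\lfloor(A/(2\gamma)-1)/16\rfloor$, so that $T\ge1$ and $T\ge A/(68\gamma)$. Consider the tree whose nodes are the words of length at most $T$ over $\Gamma$. Give each internal node $v$ a block $z_v$ of $n$ variables, and give each leaf $\lambda$ one variable $z_\lambda$. Define $[0,1]$-valued functions recursively by

$$g_\lambda(z)=z_\lambda,\qquad g_v(z)=\sum_{c\in\Gamma}\psi(z_v,c)\,g_{vc}(z).$$

Then

$$g_v(u)-g_v(z)=\sum_c\big(\psi(u_v,c)-\psi(z_v,c)\big)g_{vc}(u)+\sum_c\psi(z_v,c)\big(g_{vc}(u)-g_{vc}(z)\big).$$

The first sum has at most two nonzero terms, so its magnitude is at most $16\|u_v-z_v\|_1/n$. The second involves at most one $c$, which is determined by $z$. By induction, the function at the root has weight at most $16T+1$. Let $g$ be $2\gamma$ times this function. Then $g$ has weight at most $A$.

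For a word $v=(c_1,\dots,c_t)$, let $x_v=\sum_{s\le t}2^{-s}c_s\in\mathbb R^n$. If $t<T$, feed the $i$th variable of $z_v$ with the threshold unit that tests whether $x_i\ge(x_v)_i+2^{-t-1}$. Feed each $z_\lambda$ with a constant unit $y_\lambda\in\{0,1\}$. On the input $x_\lambda$, each block on the path to $\lambda$ equals the next letter of $\lambda$, so the output is $2\gamma y_\lambda$. The $y_\lambda$ are arbitrary, so the $|\Gamma|^T$ points $x_\lambda$ are $\gamma$-shattered. $\square$

### 4.2 Polynomials

In this section $V=\{0,1\}$. Let $G_k$ be the family of all polynomials of degree at most $k$, in any number of variables, that map $\{0,1\}^N$ into $[0,1]$.

The argument of [7] does not apply to this family, even for $k=2$. If $U$ is an orthogonal $N\times N$ matrix with entries $\pm1/\sqrt N$, then

$$\frac12+\frac1{2N}\sum_{i,j}U_{ij}(2z_i-1)(2z'_j-1)$$

belongs to $G_2$, and the magnitudes of its coefficients sum to at least $\sqrt N$. Nevertheless, the family has bounded weight. The following lemma is essentially known, and its proof follows Kulkarni and Tal [17] and Anshu, Ben-David and Kundu [5].

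**Lemma 15** *$G_k$ has weight at most $18k^2$.*

**Proof:** We may assume that $z=0$ and that $g$ is multilinear, so that $g$ maps $[0,1]^N$ into $[0,1]$. By linear programming duality, the least possible $\|w(0)\|$ is the maximum of $\sum_{u\ne0}\lambda_u|g(u)-g(0)|$ over $\lambda\ge0$ with $\sum_u\lambda_uu\le1$. The maximum is attained at a rational $\lambda$. So it suffices to show that $\sum_{i=1}^l|g(u^i)-g(0)|\le18k^2r$ whenever $u^1,\dots,u^l\in\{0,1\}^N$ satisfy $\sum_iu^i\le r$, for an integer $r\ge1$.

Let $D=\lceil\pi\sqrt r/2\rceil\le3\sqrt r$, let $T_D$ be the Chebyshev polynomial of degree $D$, and define

$$P(t)=\tfrac12-\tfrac12T_D\big(1-(1-\cos(\pi/D))\,t\big).$$

Then $P(0)=0$ and $P(1)=1$. Since $(1-\cos(\pi/D))r\le2$, we also have $0\le P\le1$ on $[0,r]$.

For $y\in\{0,1\}^l$, substitute $P(\sum_iy_iu^i_j)$ for the $j$th variable of $g$, and let $h(y)$ be the multilinear form of the result. It has degree at most $kD$ and maps $[0,1]^l$ into $[0,1]$. Its $i$th partial derivative at $0$ is $g(u^i)-g(0)$. For any $I\subseteq\{1,\dots,l\}$, Markov's inequality for polynomials, applied to $t\mapsto h(t1_I)$, gives

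$$\Big|\sum_{i\in I}\big(g(u^i)-g(0)\big)\Big|\le(kD)^2.$$

Treating the positive and negative terms separately gives the bound $2(kD)^2\le18k^2r$. $\square$

With Theorem 14, this gives a bound that involves neither the number of units nor the coefficients.

**Corollary 16** *For threshold units on $\mathbb R^n$, $k\ge1$ and $0<\gamma\le1/2$,*

$$\mathrm{fat}_{G_k(F_n)}(\gamma)\le\exp\Big(C\,\frac{nk^2}{\gamma}\log\frac k\gamma\Big).$$

The tree of Lemma 6 can also be traversed by reading only a few coordinates. This has a consequence outside learning theory.

**Corollary 17** *Let $S\subseteq\{0,1\}^N$, viewed as a family of subsets of $\{1,\dots,N\}$, have VC-dimension at most $d$, where $d\ge1$.*

1. *If $g$ has weight at most $A$ and $0<\epsilon\le A$, then some decision tree of depth at most $Cd\,(A/\epsilon)^3\log(2A/\epsilon)$ is within $\epsilon$ of $g$ on $S$.*
2. *If a Boolean function with domain $S$ has a quantum algorithm that makes $Q\ge1$ queries and has error probability at most $1/3$, then it has a deterministic algorithm that makes at most $Cd\,Q^6\log(2Q)$ queries.*

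**Proof:** Take $T$ and $\eta$ as in (5). The symmetric differences of members of $S$ have VC-dimension at most $Cd$. By the $\epsilon$-net theorem [10], each weight vector $w$ with $\|w\|\le A$ has a set $J$ of at most $Cd(A/\eta)\log(A/\eta)$ coordinates that meets every such difference of weight more than $\eta$. So in condition (c) of Lemma 6 we can partition $S$ by the values on $J$. The leaf $\lambda$ that contains $z$ is then found by reading $T-1$ such sets. By (2), $|g(z)-a_\lambda|\le A/T+(T+1)\eta\le\epsilon$. This proves part 1.

The acceptance probability of a $Q$-query quantum algorithm belongs to $G_{2Q}$ [9]. Part 2 follows from part 1 and Lemma 15, with $\epsilon=1/7$. $\square$

Beals et al. [9] obtained a bound of order $Q^6$ for functions defined on the whole cube, also by repeatedly reading certificates. For a general domain $S$, Aaronson and Ben-David [1] gave a randomized algorithm that makes $O(Q^2\log|S|)$ queries, which is $O(Q^2d\log N)$. Corollary 17 has a larger power of $Q$, but it does not depend on $N$.

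## 5 Discussion

The results give three answers to the question of what a size-independent bound requires, according to the strength of the bound.

- If the bound is merely finite, then over each learnable base class the rules are approximated by two-layer networks with bounded weights (Theorem 2).
- If it is polynomial in the inverse margin on the test class, then the rules have weights of polynomial size on their whole domain (Theorem 11).
- If, for binary units, it is linear in the dimension of the base class, then the weights can be chosen independently of the input (Proposition 12).

Inequality (4) and Theorems 11 and 14 also give an effective form of Corollary 3. If a family of rules has dimension polynomial in $1/\gamma$ over halfplanes, then it has dimension at most $\exp(n\cdot\mathrm{poly}(1/\gamma))$ over halfspaces in $\mathbb R^n$. Substituting any of these dimension bounds into [7, Theorem 2] bounds the misclassification probability with no reference to the number of units.

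The weights of the approximating network in Theorem 2 must be allowed to depend on the base class. With $T=1$ and $\gamma=1/2$, the rules constructed for Theorem 14 have weight at most $17$ for every $n$, yet they shatter $e^{n/8}$ points in $\mathbb R^n$. Since the dimension of $H_A(F_n)$ at a fixed scale is polynomial in $A$ and $n$, networks that approximate these functions need weights exponential in $n$. Input-dependent weights thus preserve independence of the number of units, but they can lose the mild dependence on the input dimension that is established in [7].

The characterization concerns uniform bounds over classes in which the units are chosen freely. It does not rule out other explanations of generalization that use joint constraints on the units, a particular input distribution, or a particular training algorithm.

## 6 Further Work

We do not know whether finite sensitivity at every scale, with no assumption on its rate of growth, implies bounded weight at every tolerance. Theorem 2 avoids this question by constructing weights only for the inputs that a given base class and its hybrids can produce. A positive answer would add Definition 10 to its list of equivalent conditions.

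The exponents in Theorem 14 differ by a factor $\log(A/\gamma)$, and we have not tried to optimize the exponents in Theorem 11 or Corollary 17.

Proposition 12 gives a necessary condition for the sample complexity to be linear in the dimension of the base class. A necessary and sufficient condition, for linear or for polynomial growth, remains to be found.
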